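\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vo}{V_{\rm opt}}
\newcommand{\Vs}{V_{\rm sdr}}
\newcommand{\Vb}{V_{\rm best}}

\begin{document}

\title{Ordering the Greedy Strategy to Solve Unimodular Quadratic Programs Within a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The greedy strategy for a unimodular quadratic program (UQP) fixes $N$ phases one at a time, and its row-swap extension tries every order that is one transposition away from the given order. We ask how much can be gained from reordering in general. For positive semidefinite matrices, we first show that the row-swap strategy has worst-case ratio $\Theta(1/N)$, and that no list of $2^{o(N)}$ orders fixed in advance guarantees a constant ratio. Our main result is that every such matrix nevertheless has an order in which the unmodified greedy strategy attains an absolute constant fraction of the optimal value, and even of the semidefinite relaxation. The order is found in randomized polynomial time. The constant that we prove is very small. The best possible constant relative to the relaxation is at most $2/\pi$, and we show that it is exactly $2/\pi$ in the limit where each variable is repeated many times.
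\end{abstract}

\section{INTRODUCTION}

Radar code design and steering-vector estimation both lead to the maximization of a quadratic form over complex variables of unit modulus \cite{SS}. With $\Omega=\{x\in\mathbb C:|x|=1\}$, this unimodular quadratic program (UQP) is
\[
\Vo=\max_{s\in\Omega^N}s^HRs .
\]
Unless stated otherwise, $R=[r_{jl}]$ is a nonzero positive semidefinite (PSD) matrix, and we write $r_{jl}=v_j^Hv_l$, so that $s^HRs=\|\sum_js_jv_j\|^2$. The all-ones vector is $\one$, and $\one_Q$ is the indicator of a set $Q$. The semidefinite relaxation (SDR) has value
\[
\Vs=\max\{\Tr(RX):X\succeq0,\ X_{jj}=1\}=\min\{\Tr D:D\succeq R,\ D\text{ diagonal}\}\ \ge\ \Vo .
\]

The \emph{greedy strategy} of Ragi, Chong, and Mittelmann \cite{RCM} visits the variables in some order $\pi$ and gives each the phase that is best for the variables visited so far. We call the sum $S=\sum s_lv_l$ over the visited variables the \emph{state}, and $z_j=v_j^HS$ the \emph{field} at $j$. Since
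\begin{equation}\label{step}
\|S+s_jv_j\|^2=\|S\|^2+2\Re(\bar s_jz_j)+r_{jj},
\end{equation}
the greedy choice is $s_j=z_j/|z_j|$, and we take $s_j=1$ if $z_j=0$. Let $V_\pi$ be the final value, and let $\Vb=\max_\pi V_\pi$. By (\ref{step}) and the Cauchy--Schwarz inequality, $V_\pi\ge\Tr R\ge\Vo/N$.

The authors of \cite{RCM} noticed that $V_\pi$ depends on $\pi$, and proposed the \emph{row-swap greedy strategy}, which keeps the best order within one transposition of the identity. This suggests the question studied here: \emph{is there always an order in which the greedy strategy is within a constant factor of optimal?} For real matrices and binary variables, a short argument shows that some order is exactly optimal (Proposition~\ref{real}). That argument fails for phases, because every available field may be at a right angle to the phase that we want.

The guarantee in \cite{RCM} is $1-1/e$. It requires a trace condition that forces $\Vo\le\frac43\Tr R$, and we know of no earlier unconditional bound on $\Vb/\Vo$ of larger order than $1/N$. For the related Max-Cut problem, the authors of \cite{CST} showed that a random order does not improve the worst-case greedy ratio, while the authors of \cite{MS} used random orders to obtain an approximation scheme for dense graphs. A sharp inverse-linear ratio for a greedy method in bipartite quadratic programming appears in \cite{KP}. Outside the class of greedy methods, randomized rounding of the SDR has expected value at least $(\pi/4)\Vs$ \cite{ZH,SZY}, and exceeding the ratio $\pi/4$ by a constant is NP-hard \cite{BRS}. We use this rounding as a subroutine. Our subject is what the greedy rule can achieve when only its order may be chosen.

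In Section~\ref{fixed}, we bound the performance of orders that are fixed in advance. In Section~\ref{steer}, we construct an order with a constant guarantee. In Section~\ref{const}, we study the best value of the constant. Section~\ref{concl} contains concluding remarks.

\section{ORDERS FIXED IN ADVANCE}\label{fixed}

The case $q=1$ of the following result shows that the bound $1/N$ has the right order for the row-swap strategy, even in rank two.

\begin{proposition}
For $N=2n$ and $q\ge1$, there is a real PSD matrix of rank at most two such that $V_\pi\le(120q/N)\Vo$ for every $\pi$ within $q$ transpositions of the identity.
\end{proposition}

\begin{proof}
We may assume $q\le n/12$. Let $b_j=0$ for $j\le n$ and $b_j=(-1)^j$ for $j>n$. Put $m=n/(12q)$ and $R=\one\one^T+mbb^T$. The field at $j$ is $x+mb_jt$, where $x=\sum s_l$ and $t=\sum b_ls_l$ are sums over the visited variables.

The order $\pi$ differs from the identity in at most $2q$ positions, and a variable with $b_j=0$ raises $|x|$ by one. Thus $|x|\ge n-4q\ge2n/3$ and $|t|\le2q$ after $n$ steps. The partial sums of $b$ along the remaining positions have modulus at most $4q+1$. As long as the later signs equal the sign of $x$, we therefore have $|t|\le7q$ and $m|t|<|x|$. By induction, they all do. Hence $V_\pi\le4n^2+49mq^2\le5n^2$, whereas $\Vo\ge mn^2$.
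\end{proof}

A different list of orders helps little unless it is exponentially long.

\begin{theorem}\label{lists}
For any list of $\ell$ orders with $\ln(4\ell)<N$, there is a real PSD matrix such that every $\pi$ in the list satisfies
\[
\frac{V_\pi}{\Vo}\le\frac{70}{\ln\big(N/\ln(4\ell)\big)} .
\]
\end{theorem}

\begin{proof}
Define $\lambda$ by $e^{5\lambda}=N/\ln(4\ell)$. We may assume $\lambda>14$. Let $G$ be symmetric, with zero diagonal and independent centered Gaussian entries of variance $1/N$ above the diagonal. The standard bound $\mathbb P(\|G\|>3)\le2e^{-N/4}$ \cite{DS} makes this probability less than $1/4$. Put $R=3I+G+(\lambda/N)\one\one^T$.

Fix an order, and let $x_n$ be the sum of its first $n$ greedy signs. The next field involves entries of $G$ that have not been used, so given the past it is Gaussian with mean $\lambda x_n/N$ and variance $n/N$. The conditional mean of the next sign thus has modulus at most $\lambda|x_n|/\sqrt{nN}$. Subtracting these means from $x_n$ gives a martingale $M_n$ with $M_1=1$, and the discrete Gronwall inequality gives $|x_N|\le e^{2\lambda}\max_n|M_n|$. By the maximal Azuma--Hoeffding inequality, $\max_n|M_n-1|\le\sqrt{2N\ln(4\ell)}$ except with probability $1/(2\ell)$.

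Hence some $G$ has $\|G\|\le3$ and $x_N^2\le8e^{4\lambda}N\ln(4\ell)$ for all listed orders. Then $R$ is PSD, $\Vo\ge\one^TR\one\ge\lambda N$, and $V_\pi\le6N+8\lambda e^{4\lambda}\ln(4\ell)\le14N$.
\end{proof}

\section{STEERED GREEDY STRATEGY}\label{steer}

We now choose the order from the matrix. After scaling $R$, we can find $D=\operatorname{diag}(d_1,\dots,d_N)$ and $o\in\Omega^N$ with
\begin{equation}\label{input}
R\preceq D,\qquad\sum_jd_j=1,\qquad d_j\ge\frac1{101N},\qquad o^HRo\ge\frac34 .
\end{equation}
To do so, solve the dual SDR to within $1\%$, add $\Tr D/(100N)$ to each $d_j$, rescale, and repeat the $\pi/4$ rounding until the last inequality holds. This takes expected polynomial time. We call $d(Q)=\sum_{j\in Q}d_j$ the \emph{weight} of $Q$, and we fix the constants
\[
\beta=10^{-4},\quad\kappa=10^{-12},\quad W=10^{18},\quad\gamma=2\sqrt\kappa,\quad\alpha=\beta^2\kappa,\quad\tau=1+\kappa-4\kappa^3,\quad K=1+1/\beta .
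\]
Let $B$ be the set of unvisited variables, and define the potential
\[
P=K\|S\|^2+\sum_{j\in B}|z_j| .
\]
It starts at $0$ and ends at $KV_\pi$. We would like to raise $P$ in proportion to the weight that we visit. There may be no single step that does this, so we build the order in \emph{rounds}, within which $P$ may temporarily fall.

\subsection{Rounds and certificates}

During a round, we measure the phase of each $j\in B$ relative to the phase $\sigma_j$ that the greedy rule would give it at the start of the round. That is, we replace $v_j$ by $\sigma_jv_j$ and $o_j$ by $\bar\sigma_jo_j$. The symbols $B$, $S$, and $z_j$ refer to the start of the round, so $\rho_j=z_j/d_j$ is real and nonnegative. On $\mathbb C^B$, define
\[
\ip fg=\sum_{j\in B}d_j\bar f_jg_j,\qquad\|f\|_d^2=\ip ff,\qquad(Af)_j=\frac1{d_j}v_j^H\sum_{l\in B}f_lv_l .
\]
The operator $A$ is self-adjoint, and by (\ref{input}),
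\begin{equation}\label{contr}
0\le\ip f{Af}=\Big\|\sum_jf_jv_j\Big\|^2\le\|f\|_d^2 .
\end{equation}
We also put $\varphi(\omega)=\Re\omega-\gamma|\Im\omega|$ for $\omega\in\mathbb C$.

\begin{definition}
A \emph{certificate} consists of a nonempty set $T\subseteq B$ and a vector $y\in\mathbb C^B$ such that
\begin{enumerate}
\item[(C1)] $y_j=\tau$ for $j\in T$, and $|y_j|\le1$ for $j\notin T$;
\item[(C2)] $\varphi((Ay)_j)\ge\beta\kappa$ for $j\in T$;
\item[(C3)] $\Re\ip y\rho\ge\ip\one\rho$.
\end{enumerate}
To \emph{follow} the certificate is to visit, one at a time, any unvisited $j\in T$ whose current greedy phase satisfies $\tau\Re s_j>1$, until no such $j$ remains.
\end{definition}

All greedy phases equal $1$ at the start of a round, so following a certificate visits at least one variable.

\begin{lemma}\label{round}
A round that visits a single variable $j$ raises $P$ by at least $d_j\Re(A\one)_j$. A round that follows a certificate and visits the set $F$ raises $P$ by at least $\alpha\,d(F)$.
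\end{lemma}

\begin{proof}
In the first case, let $y=\one$ and $F=\{j\}$. In both cases, put $\Delta=\sum_Fs_jv_j$, $w=\sum_By_jv_j$, and $w_F=\sum_Fy_jv_j$. The final fields $z_j'$ satisfy $|z_j'|\ge\Re(\bar y_jz_j')$ on $B\setminus F$. This is clear if $|y_j|\le1$, and on $T$ it follows from the stopping rule. Hence $\sum_{B\setminus F}|z_j'|\ge\Re\,(w-w_F)^H(S+\Delta)$. Expanding, we find that $P$ rises by at least
\begin{equation}\label{four}
\Re\ip{y-\one}\rho+\sum_{j\in F}(2K\Re s_j-y_j)z_j+\sum_{j\in F}d_j\Re\big(\bar s_j(Ay)_j\big)+\big(K\|\Delta\|^2-\Re\,w_F^H\Delta\big).
\end{equation}
The first two terms are nonnegative. In the first case, $s_j=1$ and $w_F=\Delta$, which proves the claim.

In the second case, each $j\in F$ has $\Re s_j>1/\tau$. Since $\tau^2-1\le3\kappa\le\gamma^2$, this gives $|\Im s_j|\le\gamma\Re s_j$ and $|s_j-\tau|^2\le3\kappa$. By (C2), the third term of (\ref{four}) is at least $\beta\kappa\,d(F)/\tau$. By (\ref{contr}), the fourth term is
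\[
\frac1\beta\|\Delta\|^2+\Re\,(\Delta-w_F)^H\Delta\ \ge\ -\frac\beta4\|\Delta-w_F\|^2\ \ge\ -\frac34\beta\kappa\,d(F).
\]
Finally, $(1/\tau-3/4)\beta\kappa\ge\alpha$.
\end{proof}

\subsection{Finding a certificate}

Suppose that $d(B)>39/40$. The difficulty in (C3) is that the numbers $\rho_j$ may be spread over many orders of magnitude. We group them into bands and make six trials in each band. We will see that if all trials fail, the interactions within and between the bands are too weak to account for the value of $o$.

\emph{Two classes.} By (\ref{input}), $\|\sum_Bo_jv_j\|\ge\sqrt{3/4}-\sqrt{1/40}>1/\sqrt2$. So either $f=\Re o$ or $f=\Im o$ has $\ip f{Af}\ge1/8$. By convexity, we can move the entries of $f$ to $\pm1$ one at a time without lowering this value. Let $Q_1$ and $Q_2$ be the two sign classes. Then
\begin{equation}\label{cut}
4\Re\ip{\one_{Q_1}}{A\one_{Q_2}}\le\ip\one{A\one}-\tfrac18 .
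\end{equation}

\emph{Bands.} Let $C_0=\{j:\rho_j=0\}$ and $\theta_0=0$. For $b=1,2,\dots$, let $\theta_b$ be the least $\rho_j$ outside the earlier bands, and let $C_b=\{j:\theta_b\le\rho_j<W\theta_b\}$. Put $L_b=\bigcup_{a\le b-2}C_a$. Since $\theta_{b+1}\ge W\theta_b$,
\begin{equation}\label{gap}
\rho_l\le W^{a+1-b}\theta_b\qquad(l\in C_a,\ a\le b-2).
\end{equation}

\emph{Marked variables.} We define a set $Z$ band by band, in increasing order of $b$. For $j\in C_b$, let $Q$ be the class that does not contain $j$, and put
\[
t_j=\big(A\one_{(Q\cap L_b)\setminus Z}\big)_j .
\]
We place $j$ in $Z$ if $\Re t_j<-1/200$.

\emph{Trials.} There is one trial for each band $b$, class $Q\in\{Q_1,Q_2\}$, and $\zeta\in\{1,i,-i\}$. In it we set
\[
y_j=\begin{cases}1-4\kappa^3+\kappa\xi_j,&j\in C_b,\\ \zeta,&j\in(Q\cap L_b)\setminus Z,\\ 1,&\text{otherwise},\end{cases}
\qquad\text{where }\xi_j\in\{0,1,i\gamma,-i\gamma\}.
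\]
We start from $\xi=\one_{Q\cap C_b}$. While some $j\in C_b$ and some allowed value $\xi'$ satisfy
\begin{equation}\label{switch}
\Re\Big[\overline{(\xi'-\xi_j)}\,\big((Ay)_j-2\beta\kappa\big)\Big]>\beta\kappa,
\end{equation}
we replace $\xi_j$ by $\xi'$. The trial returns $y$ and $T=\{j\in C_b:\xi_j=1\}$.

\begin{lemma}\label{trial}
Each replacement raises $J(y)=\ip y{Ay}-4\beta\kappa\Re\ip\one y$, and a trial stops after $\mathcal O(N)$ replacements. Its output satisfies (C1) and (C2), and $\varphi((Ay)_j)\le3\beta\kappa$ for $j\in C_b\setminus T$.
\end{lemma}

\begin{proof}
By convexity and (\ref{switch}), a replacement raises $J$ by at least $2\beta\kappa^2d_j$. Since $|J|\le2$ and $d_j\ge1/(101N)$, there are $\mathcal O(N)$ replacements. Condition (C1) holds because $(1-4\kappa^3)^2+\kappa^2\gamma^2\le1$. For $j\in T$, the failure of (\ref{switch}) for $\xi'=\pm i\gamma$ is (C2). For $j\in C_b\setminus T$, its failure for $\xi'=1$ gives the last claim.
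\end{proof}

\begin{lemma}\label{key}
If $d(B)>39/40$ and $\Re(A\one)_j<\alpha$ for all $j\in B$, then some trial returns a certificate.
\end{lemma}

\begin{proof}
By the hypothesis and (\ref{contr}),
\begin{equation}\label{small}
0\le\|A\one\|_d^2\le\ip\one{A\one}\le\alpha,\qquad\sum_jd_j|\Re(A\one)_j|\le2\alpha .
\end{equation}
Suppose that no trial returns a certificate.

\underline{The sets $T$ have small weight.} Fix $(Q,\zeta)$, and let $T_b$ be the set returned in band $b$. If $T_b$ is nonempty, then (C3) fails, and so
\[
0>\Re\ip{y-\one}\rho\ge\kappa\theta_bd(T_b)-4\kappa^3W\theta_bd(C_b)-\sum_{l\in L_b}d_l\rho_l .
\]
This is impossible for $b=0$. For $b\ge1$, we divide by $\kappa\theta_b$, sum, and use (\ref{gap}) to obtain
\begin{equation}\label{active}
\sum_bd(T_b)\le4\kappa^2W+\frac1{\kappa(W-1)}<6\cdot10^{-6}.
\end{equation}

\underline{Interactions within bands are weak.} Take $\zeta=1$, let $q_b=\one_{Q\cap C_b}$, and extend $\xi$ by zero outside $C_b$. Up to a term independent of $\xi$,
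\[
J(y)/\kappa^2=\ip\xi{A\xi}+\frac2\kappa\Re\ip\xi{A\one}-8\kappa^2\Re\ip\xi{A\one_{C_b}}-4\beta\Re\ip\one\xi .
\]
The final value of $J$ is at least its value at $\xi=q_b$. Entrywise, $|\Re(\xi-q_b)|\le1$ and $|\Im\xi|\le\gamma$. Together with (\ref{contr}), this yields
\[
\ip{q_b}{Aq_b}\le d(T_b)+(\gamma^2+16\kappa^2+4\beta)d(C_b)+\frac2\kappa\sum_{j\in C_b}d_j\big(|\Re(A\one)_j|+\gamma|(A\one)_j|\big).
\]
We sum over $b$ and use (\ref{small}) and (\ref{active}). Since $(2/\kappa)(2\alpha+\gamma\sqrt\alpha)=4\beta^2+4\beta$, we get
\begin{equation}\label{diag}
\sum_b\ip{\one_{Q\cap C_b}}{A\one_{Q\cap C_b}}\le9\beta\qquad(Q=Q_1,Q_2).
\end{equation}

\underline{The marked set has small weight.} Assign to $j\in Z$ the class $Q$ that does not contain it, and a value $\zeta=\pm i$ with $\Re(\zeta t_j)=|\Im t_j|$. Then $e_j=(\zeta-1)t_j$ satisfies
\[
\Re e_j=|\Re t_j|+|\Im t_j|\ge\max\{1/200,\ |\Im e_j|\},
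\]
so $\varphi(e_j)\ge(1-\gamma)/200$. Fix one of the four pairs $(Q,\zeta)$. For $j\in C_b$, let $u_j=(A\one)_j+\big(A((y-\one)\one_{C_b})\big)_j$, where $y$ is the output of trial $(b,Q,\zeta)$. Since $|y_l-1|\le2\kappa$ on $C_b$, summing over the bands gives $\|u\|_d\le\sqrt\alpha+2\kappa\le2\cdot10^{-10}$.

If $j\in Z\cap C_b$ is assigned to this pair, then $(Ay)_j=e_j+u_j$. By Lemma~\ref{trial}, either $j\in T_b$ or $|u_j|\ge1/400$. Variables of the second kind have total weight at most $400^2\|u\|_d^2<10^{-14}$. Adding over the four pairs and using (\ref{active}), we obtain
\begin{equation}\label{marked}
d(Z)<25\cdot10^{-6}.
\end{equation}

\underline{The contradiction.} Let $\Phi(f,g)=\sum_{|a-b|\ge2}\Re\ip{f\one_{C_a}}{A(g\one_{C_b})}$. This form is obtained from $\Re\ip f{Ag}$ by removing three block diagonals, so $|\Phi(f,g)|\le4\|f\|_d\|g\|_d$. Grouping its terms by the variable in the higher band gives
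\[
\Phi(\one_{Q_1\setminus Z},\one_{Q_2\setminus Z})=\sum_{j\in B\setminus Z}d_j\Re t_j\ge-0.005 .
\]
By (\ref{marked}), restoring the marked variables changes the left side by at most
\[
4\sqrt{d(Q_1\cap Z)\,d(Q_2)}+4\sqrt{d(Q_1)\,d(Q_2\cap Z)}\le4\sqrt{d(Z)}\le0.02 .
\]
Since $2|\ip f{Ag}|\le\ip f{Af}+\ip g{Ag}$, inequality (\ref{diag}) bounds the contribution of the pairs $|a-b|\le1$ to $\Re\ip{\one_{Q_1}}{A\one_{Q_2}}$ by $27\beta$ in modulus. Therefore
\[
\Re\ip{\one_{Q_1}}{A\one_{Q_2}}\ge-0.005-0.02-0.0027=-0.0277 .
\]
By (\ref{cut}) and (\ref{small}), the same quantity is less than $-0.031$.
\end{proof}

\subsection{Performance guarantee}

The complete method is Algorithm~\ref{alg}. It selects only the order, and every phase is assigned by the greedy rule.

\begin{algorithm}
\caption{Steered Greedy Method}\label{alg}
\begin{algorithmic}[1]
\State Compute $D$ and $o$ satisfying (\ref{input}), and set $B\gets\{1,\dots,N\}$
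\While{$B\ne\emptyset$}
\State Let $j\in B$ maximize $\Re(A\one)_j$
\If{$\Re(A\one)_j\ge\alpha$ or $d(B)\le39/40$}
\State Visit $j$
\Else
\State Run the trials, and follow a certificate that they return
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for every PSD matrix of any size, the order $\pi$ produced by Algorithm~\ref{alg} satisfies
\[
V_\pi\ge c\,\Vs\ge c\,\Vo .
\]
One may take $c=10^{-26}$. After its first line, the algorithm uses $\mathcal O(N^3)$ arithmetic operations and square roots.
\end{theorem}

\begin{proof}
By Lemmas~\ref{round} and~\ref{key}, a round that starts with $d(B)>39/40$ raises $P$ by at least $\alpha$ times the weight that it visits. These rounds visit a total weight of at least $1/40$. Later rounds do not lower $P$, because $\ip\one{A\one}\ge0$ implies $\max_j\Re(A\one)_j\ge0$. Hence $V_\pi\ge\alpha/(40K)>10^{-26}$, while $\Vs\le\Tr D=1$.

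There are at most $N$ rounds. In each, the classes, bands, and marks cost $\mathcal O(N^2)$. A trial needs $Ay$ only on $C_b$, so by Lemma~\ref{trial} it costs $\mathcal O(N|C_b|)$. Updating the fields after a visit costs $\mathcal O(N)$.
\end{proof}

\begin{remark}
The greedy phases do not depend on the diagonal of $R$, so the theorem extends to all Hermitian matrices. Let $V_{\rm low}$ be the minimum of $\Tr(RX)$ over the feasible set of the SDR. By duality, some diagonal $D'\preceq R$ has trace $V_{\rm low}$. Applying Theorem~\ref{main} to $R-D'$ gives $\Vb-V_{\rm low}\ge c\,(\Vs-V_{\rm low})$, a guarantee that is unchanged by diagonal loading.
\end{remark}

\section{THE BEST CONSTANT}\label{const}

We begin with real matrices. The next argument is elementary, and we do not claim it as new.

\begin{proposition}\label{real}
If $R$ is real, then $\Vb=\max_{s\in\{\pm1\}^N}s^TRs$.
\end{proposition}

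\begin{proof}
All greedy phases are $\pm1$. Suppose that an optimal sign vector $s$ agrees with the signs assigned so far. Negating $s$ on $B$ cannot increase its value, so $\sum_Bs_jz_j\ge0$. If some $s_jz_j>0$, visit $j$. Otherwise all fields on $B$ vanish. We may then negate $s$ on $B$, if necessary, and visit a variable with $s_j=1$.
\end{proof}

Over real PSD matrices, the infimum of the binary optimum divided by $\Vs$ is $2/\pi$, by results of Grothendieck, Rietz, and Nesterov (see \cite{AN}). Thus no constant above $2/\pi$ is possible in Theorem~\ref{main}. Since $\Vo\ge(\pi/4)\Vs$, even a search over all $N!$ orders cannot guarantee more than $(8/\pi^2)\Vo$. Also, by \cite[Theorem~1.3]{BRS}, it is NP-hard to approximate the binary optimum, and hence $\Vb$, within $2/\pi+\epsilon$.

We now show that complex matrices are no worse than real ones when each variable is repeated many times. Let $R_k=R\otimes\one\one^T$ be the Gram matrix of $k$ copies of each of $v_1,\dots,v_N$. Repeating the primal and dual solutions shows that $\Vs(R_k)=k^2\Vs(R)$. Put $h(w)=\sum_{j=1}^N|v_j^Hw|$.

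\begin{definition}
A vector $w\ne0$ is \emph{reachable} if, with unlimited copies of the $v_j$, there are greedy states $S$ with $\|S\|$ arbitrarily large and $S/\|S\|$ arbitrarily close to $w/\|w\|$.
\end{definition}

Positive multiples and nonzero limits of reachable vectors are reachable.

\begin{lemma}\label{reach}
If $w$ is reachable, then so are $(I+tv_jv_j^H)w$ and $\exp(\sum_jt_jv_jv_j^H)w$ for all $t,t_j\ge0$. Moreover,
\[
\liminf_{k\to\infty}\Vb(R_k)/k^2\ge h(w)^2/\|w\|^2 .
\]
\end{lemma}

\begin{proof}
Consecutive copies of $v_j$ receive the same phase. Visiting $\lfloor t|z_j|\rfloor$ of them turns $S$ into $(I+tv_jv_j^H)S$, up to an error of norm at most $\|v_j\|$. This proves the first claim, and the second follows from the Lie product formula.

For the last claim, fix $0<\lambda<h(w)/\|w\|$, and note that $\lambda^2\le N\Tr R$. Start from a greedy state $S_0$, and let $S_n$ be the state after $n$ further steps with independent uniform indices. Put $h_n=\mathbb E\,h(S_n)$ and $m_n=\mathbb E\|S_n\|^2$. At a state $S$ with greedy phases $\sigma_j$, the vector $g=\sum_j\sigma_jv_j$ is a subgradient of $h$, the mean step is $g/N$, and $\|g\|\ge h(S)/\|S\|$. By the Cauchy--Schwarz inequality and (\ref{step}),
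\[
h_{n+1}\ge h_n+\frac{h_n^2}{Nm_n},\qquad m_{n+1}=m_n+\frac{2h_n+\Tr R}N,\qquad\text{and so}\qquad
\frac{h_{n+1}^2}{m_{n+1}}\ge\frac{h_n^2}{m_n}\exp\Big(-\frac{\Tr R}{Nm_n}\Big).
\]
Since $w$ is reachable, we can choose $S_0$ with
\[
\frac{h(S_0)^2}{\|S_0\|^2}\exp\Big(-\frac{\Tr R}N\sum_{n\ge0}(\|S_0\|+n\lambda/N)^{-2}\Big)\ge\lambda^2 .
\]
Induction then gives $h_n^2\ge\lambda^2m_n$ and $\sqrt{m_n}\ge\|S_0\|+n\lambda/N$ for all $n$.

Take $n=\lfloor(1-\epsilon)kN\rfloor$. With probability tending to one, no vector is used more than $k$ times, counting the copies in $S_0$. Also $\|S_n\|^2=\mathcal O(k^2)$ always. So some greedy state of $R_k$ has squared norm at least $((1-\epsilon)^2\lambda^2-o(1))k^2$, and the remaining steps only increase it.
\end{proof}

We say that a family of nonzero vectors is \emph{connected} if the graph that joins its nonorthogonal pairs is connected.

\begin{lemma}\label{lie}
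Let $\{p_j\}$ be a connected family spanning $\mathbb C^m$, and let $\Gamma$ be the closure, among all matrices, of the group generated by $\exp(tp_jp_j^H)$, $t\in\mathbb R$. One of the following holds.
\begin{enumerate}
\item[(i)] For all nonzero $x,x'$, we have $x'\in\Gamma x$.
\item[(ii)] In some orthonormal basis, each $p_j$ is a complex multiple of a real vector, and for all nonzero $x\in\mathbb C^m$ and $x'\in\mathbb R^m$, the set $\Gamma x$ contains a unimodular multiple of $x'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Lemma~\ref{reach} allows only nonnegative times, while Lemma~\ref{lie} needs both signs. We obtain negative times as limits, a standard device in geometric control \cite{Jur}. Here the dual SDR solution supplies a subspace on which this is possible.

\begin{theorem}\label{sharp}
Every PSD matrix $R$ satisfies
\[
\liminf_{k\to\infty}\frac{\Vb(R_k)}{\Vs(R_k)}\ge\frac2\pi,
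\]
and $2/\pi$ cannot be replaced by a larger constant.
\end{theorem}

\begin{proof}
For real $R$, Proposition~\ref{real} and convexity give $\Vb(R_k)=k^2\Vb(R)$, which proves the second claim. Both $\Vb$ and $\Vs$ add over mutually orthogonal families. For the first claim, we may therefore assume that the $v_j$ are nonzero and connected.

Let $X$ and $D$ be optimal for the SDR and its dual, so that $RX=DX$ and $d_j>0$. With $U=[v_1\cdots v_N]$, put
\[
M=UD^{-1}U^H=\sum_jv_jv_j^H/d_j,\qquad Y=UXU^H .
\]
Then $M\preceq I$, $MY=Y$, $\Tr Y=\Vs$, and $v_j^HYv_j=(DXD)_{jj}=d_j^2$. Let $\Pi$ be the orthogonal projection onto $E=\ker(I-M)$, and let $p_j=\Pi v_j$. The $p_j$ span $E$, and $p_j^HYp_j=d_j^2>0$. Their connected components split $E$ into orthogonal subspaces $E_a$.

For any real $t$ and all large $n$, the matrix $nM+tv_jv_j^H$ is a nonnegative combination of the $v_lv_l^H$. First-order perturbation theory for Hermitian matrices gives
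\[
\exp\big(n(M-I)+tv_jv_j^H\big)\longrightarrow\exp(tp_jp_j^H)\,\Pi\qquad(n\to\infty).
\]
By Lemma~\ref{reach}, a nonzero projection onto $E$ of a reachable vector is reachable, and the reachable vectors in $E$ are preserved by $\exp(tp_jp_j^H)$ for all real $t$.

Choose a walk $1=j_1,\dots,j_L$ that passes through every index and in which consecutive vectors $v_j$ are nonorthogonal. Since $v_1$ is reachable, so is
\[
x=(I+t_Lv_{j_L}v_{j_L}^H)\cdots(I+t_1v_{j_1}v_{j_1}^H)v_1\qquad(t_1,\dots,t_L\ge0).
\]
If $j=j_l$, the coefficient of $t_1\cdots t_l$ in the polynomial $p_j^Hx$ is a nonzero multiple of $\|p_j\|^2$. For generic times, $\Pi x$ thus has a nonzero component in every $E_a$.

Now apply Lemma~\ref{lie} to each $E_a$, and let $Y_a$ be the compression of $Y$ to $E_a$. In case (i), draw $w_a$ as a circular complex Gaussian vector with covariance $Y_a$. In case (ii), draw it as a centered real Gaussian vector with covariance $\Re Y_a$. The groups act on separate components, so almost surely $w=\sum_a\zeta_aw_a$ is reachable for some $\zeta_a\in\Omega$. These factors affect neither $\|w\|$ nor any $|p_j^Hw|$.

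In both cases $\mathbb E|p_j^Hw|^2=d_j^2$. Hence $\mathbb E|p_j^Hw|$ equals $\sqrt{\pi/4}\,d_j$ in case (i) and $\sqrt{2/\pi}\,d_j$ in case (ii). Thus $\mathbb E\,h(w)\ge\sqrt{2/\pi}\,\Vs$, while $\mathbb E\|w\|\le\sqrt{\Tr Y}=\sqrt{\Vs}$. Some reachable $w$ therefore has $h(w)^2/\|w\|^2\ge(2/\pi)\Vs$, and Lemma~\ref{reach} completes the proof.
\end{proof}

\section{CONCLUDING REMARKS}\label{concl}

We showed that reordering alone raises the worst-case ratio of the greedy strategy from $\Theta(1/N)$ to an absolute constant, for every PSD matrix. A constant ratio requires $\Omega(N)$ row swaps in the worst case, and no fixed list of $2^{o(N)}$ orders achieves it. The constants in Algorithm~\ref{alg} were chosen to shorten the proof, and they are far from practical. Proposition~\ref{real} and Theorem~\ref{sharp} suggest that $\Vb\ge(2/\pi)\Vs$ for every PSD matrix. This inequality holds for real matrices and in the limit of many repetitions, and we leave the general case open.

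\appendix[Proof of Lemma~\ref{lie}]

Let $\mathfrak g$ be the real Lie algebra generated by the $p_jp_j^H$. It is closed under adjoints. By the Lie product and commutator formulas, $\Gamma$ contains all products of exponentials of elements of $\mathfrak g$. Take a maximal orthonormal family $e_1,\dots,e_n$ with all $e_ae_b^H\in\mathfrak g$. It is nonempty, and we claim that $n=m$.

If not, connectedness gives some $p_j=x+x'$, with $x\ne0$ in the span of the family and $x'\ne0$ orthogonal to it. With $\Pi_0=\sum_ae_ae_a^H\in\mathfrak g$,
\[
[\Pi_0,p_jp_j^H]+[\Pi_0,[\Pi_0,p_jp_j^H]]=2x(x')^H\in\mathfrak g .
\]
Choose $a$ with $\eta=e_a^Hx\ne0$, and let $e$ be the unit vector along $\bar\eta x'$. Since $[e_be_a^H,x(x')^H]=\eta\,e_b(x')^H$, the algebra contains every $e_be^H$ and its adjoint. It then contains $ee^H=[ee_1^H,e_1e^H]+e_1e_1^H$, contrary to maximality.

In the basis $e_1,\dots,e_m$, the algebra thus contains all real matrices. Suppose that some $p_jp_j^H$ is not real. Then $m\ge2$, and $\{G\in\mathfrak{sl}(m,\mathbb R):iG\in\mathfrak g\}$ is a nonzero ideal of the simple algebra $\mathfrak{sl}(m,\mathbb R)$. Hence $\Gamma\supseteq SL(m,\mathbb C)$, and (i) holds.

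Otherwise, each $p_j$ is a multiple of a real vector. The set $\Gamma$ contains all real matrices of positive determinant, which gives (ii) if $m=1$. If $m\ge2$, it also contains the singular real matrix $x'e_a^T/|e_a^Tx|$, where now $x,x'$ are as in (ii) and $e_a^Tx\ne0$. This matrix sends $x$ to a unimodular multiple of $x'$. \hfill$\square$

\end{document}
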